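\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\cX}{\mathcal X}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\sz}[1]{[\![#1]\!]}
\DeclareMathOperator*{\argmin}{argmin}

\title{\LARGE\bf A Short Proof of the Corrected Rate of VR-FoRMAB\\
for Variational Inequalities with Bregman Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Alizadeh, Yazdandoost Hamedani and Jalilzadeh,
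which bounds the expected gap of their method VR-FoRMAB on monotone finite-sum
variational inequalities. The theorem is false as printed. We give a short proof
of a corrected statement, with one term added to the bound and one added to the
step-size rule, and we show by counterexamples that neither correction can be
omitted. The algorithm and the class of problems are unchanged. With a new choice
of parameters, the corrected theorem gives the announced complexity
$\cO(n+\sqrt nL/\epsilon)$ for every norm and Bregman distance. The proof rests on
one exchange of sums, which turns the accumulated error of the recursive estimator
into a martingale.
\end{abstract}

\section{Introduction}
Fix a finite-dimensional space $\cX$ with norm $\|\cdot\|$ and dual norm
$\|\cdot\|_*$, a closed convex set $X\subseteq\cX$, and a proper closed convex
function $h$. Given an operator $F=\frac1n\sum_{i=1}^nF_i$ from $\cX$ to $\cX^*$,
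the variational inequality (VI) asks for $x^*\in X$ with
\begin{equation}\label{eq:vi}
\ip{F(x^*),x-x^*}+h(x)-h(x^*)\ge0\qquad\forall x\in X.
\end{equation}
Matrix games and distributionally robust learning lead to such problems, often
with large $n$ and a non-Euclidean geometry.

Alizadeh, Yazdandoost Hamedani and Jalilzadeh \cite{AHJ} proposed VR-FoRMAB for
\eqref{eq:vi}. Its parameters are a step size $\sigma$, an epoch length $q$, and
weights $\beta,\gamma\in(0,1)$. Throughout, $\alpha\triangleq1-\beta$. Their main
result \cite[Theorem 1]{AHJ} asserts that if $F$ is monotone, the sampled
operators are $L$-Lipschitz in mean square, and
\begin{equation}\label{eq:oldstep}
\sigma L\le\min\Big\{\frac{1-\gamma}{1+9\alpha+6\alpha q},\
\frac{\gamma}{\beta+4\beta^2/\alpha}\Big\},
\end{equation}
then the average $\bar x_K$ of $K$ iterates satisfies
\begin{equation}\label{eq:oldrate}
\E[\cG(\bar x_K)]\le\Big(\frac1\sigma+2\alpha(q+2)L\Big)\frac BK .
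\end{equation}
Here $\cG$ is the gap function over a compact set, and $B$ is the Bregman radius of
that set. This assertion fails already for a constant operator on an interval, so
the question becomes:
\begin{center}
\emph{What is the correct form of \eqref{eq:oldrate}, and does it have a short
proof\\ that still gives the optimal complexity?}
\end{center}

\subsection{Related work}
\noindent\textbf{Unbiased estimators:}
Following the work of Carmon et al.\ \cite{CJST} on matrix games, the complexity
$\cO(n+\sqrt nL/\epsilon)$ was obtained with Bregman distances for saddle point
problems in \cite{HJ}, and for monotone VIs by Alacaoglu and Malitsky \cite{AM}. A
matching lower bound is in \cite{HXZ}. These methods pull each iterate toward an
average over the previous epoch. Pichugin et al.\ \cite{Pich} analyze a variant with
one proximal step per iteration, for $\ell_p$ norms with $1\le p\le2$. Their gap
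bound contains the product of the retraction weight and the epoch length, the very
term that is missing from \eqref{eq:oldrate}. Apart from \cite{AHJ}, the papers
\cite{AM,Pich} are the closest to ours.

\medskip\noindent\textbf{Recursive estimators:}
VR-FoRMAB uses an estimator of SARAH/SPIDER type \cite{SARAH,SPIDER}. Its error is
not centered given the past, so the analyses above do not apply. Tran-Dinh and
Nguyen-Trung \cite{TN} discuss this obstacle and prove Euclidean residual bounds for
reflected methods with biased estimators. Zhou \cite{Zhou} reaches the optimal
Euclidean residual complexity with a multistage method. We know of no analysis of
VR-FoRMAB itself other than \cite{AHJ}.

\subsection{Contribution}
Theorem~\ref{thm:main} proves \eqref{eq:oldrate} after the two changes in
Table~\ref{tab:changes}. It also has a free parameter that balances the two
step-size restrictions, and this yields the complexity
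$\cO(n+\sqrt nL/\epsilon)$ in Corollary~\ref{cor:opt}. The parameters proposed in
\cite[Corollary 1]{AHJ} do not attain that complexity.

\begin{table}[h]
\centering
\caption{Changes to \cite[Theorem 1]{AHJ}}\label{tab:changes}
\begin{tabular}{|l|c|c|}
\hline
Place & Added term & Counterexample if omitted\\ \hline
Constant in \eqref{eq:oldrate} & $\gamma(q-1)/\sigma$ & Proposition~\ref{prop:one}\\ \hline
Second denominator in \eqref{eq:oldstep} & $2\alpha(q-1)$ & Proposition~\ref{prop:two}\\ \hline
\end{tabular}
\end{table}

The argument of \cite{AHJ} uses five lemmas, two auxiliary proximal sequences and
six tuning constants. We sum over all iterations before estimating any error. The
recursive error is then measured from the previous epoch's average, which is fixed
before the relevant samples are drawn. After an exchange of sums, all the noise forms
one martingale, and three estimates finish the proof. No Lyapunov recursion is
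needed, nor a separate stability bound at a solution as in \cite{AM}.

The remaining tools are known. The telescoping of the reflection term is due to
Malitsky and Tam \cite{MT}. The treatment of the retraction follows \cite{AM,HJ}, and
the choice $\gamma=1/q$ follows \cite{AM}. Lemma~\ref{lem:mart} goes back to
\cite{NJLS} (see also \cite[Lemma 3.5]{AM}), and we prove it by the dual averaging
argument of \cite{Nes}.

\subsection{Organization of the paper}
Section~\ref{sec:pre} proves the martingale inequality, and Section~\ref{sec:alg}
recalls the method and records its basic properties. Section~\ref{sec:conv} proves the
theorem. The counterexamples, which the proof does not use, are in
Section~\ref{sec:ex}.

\section{Preliminaries}\label{sec:pre}
All random variables below take finitely many values.

\begin{definition}
Let $\psi$ be lower semicontinuous and $1$-strongly convex for $\|\cdot\|$ on a convex
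set containing $X$ and the initial point $x_0$. As the method requires, $\psi$ is
differentiable at $x_0$ and at the iterates. Its Bregman distance is
\[
D(x,y)\triangleq\psi(x)-\psi(y)-\ip{\nabla\psi(y),x-y}\ge\tfrac12\|x-y\|^2 .
\]
Fix a compact convex set $\cC\subseteq X$ containing a solution of \eqref{eq:vi}, and
let $B\triangleq\sup_{x\in\cC}D(x,x_0)$.
\end{definition}

\begin{definition}
For a finite sequence $a=(a_k)$ of random vectors in $\cX^*$, let
$\sz a\triangleq(\sum_k\E\|a_k\|_*^2)^{1/2}$. This is a norm by Minkowski's inequality.
\end{definition}

\begin{lemma}\label{lem:mart}
Let $\zeta=(\zeta_k)$ be a finite martingale difference sequence in $\cX^*$, and let
$u$ be any random point of $\cC$. For every $\lambda>0$,
\[
\E\Big\langle\sum_k\zeta_k,\,u-x_0\Big\rangle\le\lambda B+\frac{\sz\zeta^2}{2\lambda}.
\]
\end{lemma}
\begin{proof}
Let $\Phi(s)\triangleq\max_{x\in\cC}\{\ip{s,x-x_0}-\lambda D(x,x_0)\}$, with maximizer
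$x(s)$. By strong concavity, the objective at $x\in\cC$ is at most
$\Phi(s)-\frac\lambda2\|x-x(s)\|^2$. Adding $\ip{\zeta_k,x-x_0}$ and maximizing over
$x$ gives
\[
\Phi(s+\zeta_k)\le\Phi(s)+\ip{\zeta_k,x(s)-x_0}+\tfrac1{2\lambda}\|\zeta_k\|_*^2 .
\]
For $s=\sum_{j<k}\zeta_j$ the middle term has mean zero. Since $\Phi(0)\le0$, we get
$\E\Phi(\sum_k\zeta_k)\le\sz\zeta^2/(2\lambda)$. Finally,
$\ip{s,u-x_0}\le\Phi(s)+\lambda B$ for every $s$.
\end{proof}

\section{Algorithmic Framework}\label{sec:alg}
For a uniformly drawn batch $\mathcal S$ of $S$ indices, write
$F_{\mathcal S}\triangleq\frac1S\sum_{i\in\mathcal S}F_i$.

\begin{assumption}\label{as:lip}
There is $L>0$ with $\E\|F_{\mathcal S}(x)-F_{\mathcal S}(y)\|_*^2\le L^2\|x-y\|^2$ for
all $x,y\in\cX$.
\end{assumption}

By Jensen's inequality, $F$ is then $L$-Lipschitz. Put $x_j=x_0$ for $j<0$, and let
\begin{gather*}
i_k\triangleq\lfloor k/q\rfloor,\qquad
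J_k\triangleq\{(i_k-1)q+1,\dots,i_kq\},\qquad
\tilde x_k\triangleq\frac1q\sum_{j\in J_k}x_j,\\
V_k(x)\triangleq(1-\gamma)D(x,x_k)+\frac\gamma q\sum_{j\in J_k}D(x,x_j).
\end{gather*}

\noindent\textbf{Algorithm 1} (VR-FoRMAB \cite{AHJ}). For $k=0,\dots,K-1$, let $F^k=F$
if $q\mid k$, and otherwise let $F^k=F_{\mathcal S}$ for a fresh batch. Set
\begin{align*}
v_k&=\begin{cases}\alpha F(x_k)+\beta F(\tilde x_k)&\text{if }q\mid k,\\
v_{k-1}+\alpha\big(F^k(x_k)-F^k(x_{k-1})\big)&\text{otherwise},\end{cases}\\
r_k&=F^k(x_k)-\alpha F^k(x_{k-1})-\beta F^k(\tilde x_{k-1}),\\
x_{k+1}&=\argmin_{x\in X}\big\{h(x)+\ip{v_k+r_k,x}+\tfrac1\sigma V_k(x)\big\}.
\end{align*}
In \cite{AHJ} the last step is written with $D(x,\hat x_k)$, where
$\nabla\psi(\hat x_k)=(1-\gamma)\nabla\psi(x_k)+\frac\gamma q\sum_{j\in J_k}\nabla\psi(x_j)$.
That function differs from $V_k(x)$ by a constant, so the iterates are the same.

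\begin{definition}
Let $\delta_k\triangleq v_k-\alpha F(x_k)-\beta F(\tilde x_k)$ for $0\le k<K$, and let
$\bar r_k\triangleq F(x_k)-\alpha F(x_{k-1})-\beta F(\tilde x_{k-1})$ for $0\le k\le K$.
Extend the sequence $r$ by $r_K\triangleq\bar r_K$, and put
\[
\Delta^2\triangleq\sum_{k=0}^{K-1}\E\|x_{k+1}-x_k\|^2,\qquad
\tilde\Delta^2\triangleq\sum_{k=0}^{K-1}\E\|x_{k+1}-\tilde x_k\|^2 .
\]
\end{definition}

The errors $\delta_k$ are not martingale differences, but their sum can be regrouped
into such differences.

\begin{lemma}\label{lem:noise}
Under Assumption~\ref{as:lip}, there is a martingale difference sequence $\zeta$ such
that, for every random point $u$,
\begin{equation}\label{eq:regroup}
\E\sum_{k=0}^{K-1}\Big(\ip{r_k-\bar r_k,u-x_k}+\ip{\delta_k,u-\tilde x_k}\Big)
=\E\Big\langle\sum_{k=0}^{K-1}\zeta_k,\,u-x_0\Big\rangle .
\end{equation}
Moreover,
\begin{equation}\label{eq:sizes}
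\sz r\le L(\alpha\Delta+\beta\tilde\Delta),\qquad
\sz\delta\le2\alpha(q-1)L\Delta,\qquad
\sz\zeta\le2L(\alpha q\Delta+\beta\tilde\Delta).
\end{equation}
\end{lemma}
\begin{proof}
Let $e_k\triangleq(F^k-F)(x_k)-(F^k-F)(x_{k-1})$. Both $e_k$ and $r_k-\bar r_k$ have mean
zero given the batches drawn before iteration $k$. Since $\tilde x_k$ is constant
within an epoch, the recursion for $v_k$ gives
\[
\delta_k=\alpha\sum_{t=i_kq+1}^ke_t .
\]
The point $\tilde x_k$ is determined before any batch in this sum is drawn. We may
therefore replace both $x_k$ and $\tilde x_k$ by $x_0$ on the left of
\eqref{eq:regroup}. Each $e_t$ occurs in a deterministic number $m_t\le q-1$ of the
sums $\delta_0,\dots,\delta_{K-1}$. Hence \eqref{eq:regroup} holds with
\[
\zeta_k\triangleq r_k-\bar r_k+\alpha m_ke_k .
\]
Write $r_k=\alpha(F^k(x_k)-F^k(x_{k-1}))+\beta(F^k(x_k)-F^k(\tilde x_{k-1}))$, with
$F^K=F$. Assumption~\ref{as:lip} and the triangle inequality give
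$\sz r,\sz{\bar r}\le L(\alpha\Delta+\beta\tilde\Delta)$ and $\sz e\le2L\Delta$. The bound
on $\zeta$ follows. So does the bound on $\delta$, because $\delta/\alpha$ is a sum of
$q-1$ shifts of $e$, each with some entries replaced by zero.
\end{proof}

The next lemma sums the optimality conditions of the proximal steps.

\begin{lemma}\label{lem:prox}
For every random point $u\in\cC\cap\operatorname{dom}h$,
\begin{multline*}
\sigma\,\E\sum_{k=0}^{K-1}\Big(h(x_{k+1})-h(u)+\ip{v_k+r_k,x_{k+1}-u}\Big)\\
\le\big(1+\gamma(q-1)\big)B
-\tfrac12\Big(\E\|u-x_K\|^2+(1-\gamma)\Delta^2+\gamma\tilde\Delta^2\Big).
\end{multline*}
\end{lemma}
\begin{proof}
Since $V_k-\psi$ is affine, optimality of $x_{k+1}$ bounds $\sigma$ times the $k$th
summand by
\[
\ip{\nabla V_k(x_{k+1}),u-x_{k+1}}=V_k(u)-D(u,x_{k+1})-V_k(x_{k+1}).
\]
In $\sum_{k<K}V_k(u)$, the term $D(u,x_j)$ has total weight at most $1$ for
$1\le j<K$, and weight $0$ for $j=K$. The indices $j\le0$ together have weight at most
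$1-\gamma+\gamma q$. Thus
\[
\sum_{k<K}\big(V_k(u)-D(u,x_{k+1})\big)\le(1+\gamma(q-1))B-\tfrac12\|u-x_K\|^2 .
\]
Finally, convexity of $\|\cdot\|^2$ gives
$V_k(x_{k+1})\ge\frac{1-\gamma}2\|x_{k+1}-x_k\|^2+\frac\gamma2\|x_{k+1}-\tilde x_k\|^2$.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}
\begin{assumption}\label{as:mono}
$\ip{F(x)-F(y),x-y}\ge0$ for all $x,y\in X$.
\end{assumption}

The gap function and the averaged iterate are\footnote{The proof in \cite{AHJ} sums
inequalities for $x_1,\dots,x_K$ but writes the average of $x_0,\dots,x_{K-1}$. We
read this as a misprint. Our counterexamples apply to both averages.}
\[
\cG(\bar x)\triangleq\max_{x\in\cC}\{\ip{F(x),\bar x-x}+h(\bar x)-h(x)\},\qquad
\bar x_K\triangleq\frac1K\sum_{k=1}^Kx_k .
\]
The case $p=1$ of the following theorem is the corrected form of
\cite[Theorem 1]{AHJ}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:lip} and~\ref{as:mono} hold, and let $\beta,\gamma\in(0,1)$.
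Suppose that, for some $p\ge1$,
\begin{equation}\label{eq:step}
0<\sigma L\le\min\bigg\{\frac{1-\gamma}{p(1+6\alpha q)},\
\frac{p\gamma}{\beta+\frac{4\beta^2}{\alpha(q+2)}+2\alpha(q-1)}\bigg\}.
\end{equation}
Then, for every $K\ge1$, Algorithm 1 satisfies
\begin{equation}\label{eq:rate}
\E[\cG(\bar x_K)]\le\Big(\frac{1+\gamma(q-1)}\sigma+2p\alpha(q+2)L\Big)\frac BK .
\end{equation}
\end{theorem}
\begin{proof}
Let $u$ attain the maximum in $\cG(\bar x_K)$, and put $U^2\triangleq\E\|u-x_K\|^2$.
By convexity of $h$ and monotonicity of $F$,
\[
K\cG(\bar x_K)\le\sum_{k<K}\Big(h(x_{k+1})-h(u)+\ip{F(x_{k+1}),x_{k+1}-u}\Big).
\]
We have $F(x_{k+1})=(v_k+r_k)-(r_k-\bar r_{k+1}+\delta_k)$, so Lemma~\ref{lem:prox} gives
\begin{equation}\label{eq:master}
K\,\E[\cG(\bar x_K)]\le\frac{1+\gamma(q-1)}\sigma B
-\frac{U^2+(1-\gamma)\Delta^2+\gamma\tilde\Delta^2}{2\sigma}
+\E\sum_{k<K}\ip{r_k-\bar r_{k+1}+\delta_k,u-x_{k+1}} .
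\end{equation}
Write $x_{K+1}\triangleq u$. Shift the index of $\bar r$, using $\bar r_0=0$ and
$\bar r_K=r_K$, and apply \eqref{eq:regroup}. The last term of \eqref{eq:master} becomes
\[
\underbrace{\E\sum_{k=1}^K\ip{r_k,x_k-x_{k+1}}}_{T_1}
+\underbrace{\E\sum_{k=0}^{K-1}\ip{\delta_k,\tilde x_k-x_{k+1}}}_{T_2}
+\underbrace{\E\Big\langle\sum_{k=0}^{K-1}\zeta_k,\,u-x_0\Big\rangle}_{T_3}.
\]
Apply Young's inequality to $T_1$, Cauchy--Schwarz to $T_2$, and Lemma~\ref{lem:mart} with
$\lambda\triangleq2p\alpha(q+2)L$ to $T_3$. By \eqref{eq:sizes} we have
$\sz r^2\le L^2(\alpha\Delta^2+\beta\tilde\Delta^2)$ and
$\sz\zeta^2\le8L^2(\alpha^2q^2\Delta^2+\beta^2\tilde\Delta^2)$, so
\begin{align*}
T_1&\le\frac{\sz r^2}{2pL}+\frac{pL}2(\Delta^2+U^2)
\le\frac L{2p}(\alpha\Delta^2+\beta\tilde\Delta^2)+\frac{pL}2(\Delta^2+U^2),\\
T_2&\le\sz\delta\,\tilde\Delta
\le\alpha(q-1)L\Big(p\Delta^2+\frac{\tilde\Delta^2}p\Big),\\
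T_3&\le\lambda B+\frac{\sz\zeta^2}{2\lambda}
\le\lambda B+\frac L{2p}\Big(4\alpha q\Delta^2+\frac{4\beta^2}{\alpha(q+2)}\tilde\Delta^2\Big).
\end{align*}
Since $p\ge1$, the sum of these bounds is at most
\[
\lambda B+\frac L2\bigg[pU^2+p(1+6\alpha q)\Delta^2
+\frac1p\Big(\beta+\frac{4\beta^2}{\alpha(q+2)}+2\alpha(q-1)\Big)\tilde\Delta^2\bigg].
\]
By \eqref{eq:step}, the negative term of \eqref{eq:master} absorbs everything except
$\lambda B$.
\end{proof}

\begin{corollary}\label{cor:opt}
Let Assumptions~\ref{as:lip} and~\ref{as:mono} hold with $S=1$ and $n\ge2$. Choose $q=n$,
$\beta=1-\frac1n$, $\gamma=\frac1n$ and $\sigma=\frac1{14\sqrt nL}$. Then
\[
\E[\cG(\bar x_K)]\le\frac{32\sqrt n\,LB}K ,
\]
and $\cO(n+\sqrt nLB/\epsilon)$ component evaluations suffice for an expected gap of at
most $\epsilon$.
\end{corollary}
\begin{proof}
Take $p=\sqrt n$. As $\alpha q=1$, the two fractions in \eqref{eq:step} are at least
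$\frac1{14\sqrt n}$ and $\frac1{7\sqrt n}$. The constant in \eqref{eq:rate} is at most
$2/\sigma+4\sqrt nL=32\sqrt nL$. The first $K$ iterations use at most
$3K+4n\lceil K/n\rceil\le4n+7K$ component evaluations.
\end{proof}

\begin{remark}
For $p=1$, rule \eqref{eq:step} follows from \eqref{eq:oldstep} once $2\alpha(q-1)$ is added
to the second denominator of the latter. In the following cases \eqref{eq:oldstep}
suffices as it stands.
\begin{itemize}
\item If $q=1$, the added term vanishes, and \eqref{eq:rate} is exactly \eqref{eq:oldrate}.
\item If $\alpha^2q\le2\beta^2$, then
$2\alpha(q-1)\le\frac{4\beta^2}\alpha\cdot\frac{q+1}{q+2}$. This covers the choice
$q=n$, $\alpha=1/\sqrt n$ of \cite{AHJ} for $n\ge12$.
\item If $\gamma\ge\frac12$, then $\gamma/(\sigma L)$ is at least each denominator in
\eqref{eq:oldstep}. Averaging them with weights $\frac23,\frac13$ gives
$\gamma/(\sigma L)\ge\beta+\frac{4\beta^2}{3\alpha}+4\alpha q$.
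\end{itemize}
\end{remark}

\section{Counterexamples}\label{sec:ex}
\subsection{The constant in the bound}
The averages used during the first epoch give $x_0$ total weight $q$, whereas the proof of
\cite[Lemma 2]{AHJ} counts it once. The difference cannot be recovered.

\begin{proposition}\label{prop:one}
Let $L,\sigma>0$ and $\beta,\gamma\in(0,1)$, and let $K=mq$ for an integer $m\ge1$. There is
an instance satisfying Assumptions~\ref{as:lip} and~\ref{as:mono} on which
\[
\cG(\bar x_K)\ge\frac{\gamma q}{2\sigma}\cdot\frac BK .
\]
In particular, \eqref{eq:oldrate} fails for all parameters that satisfy \eqref{eq:oldstep} and
$\gamma q\ge3$.
\end{proposition}
\begin{proof}
Let $R=2m\sigma/\gamma$ and $X=\cC=[0,R]$. Take $F_i\equiv-1$, $h=0$, $\psi(x)=x^2/2$ and
$x_0=0$. The method reads
\[
x_{k+1}=\min\{R,\ (1-\gamma)x_k+\gamma\tilde x_k+\sigma\}.
\]
If $\tilde x_k\le l\sigma/\gamma$ and $x_k\le(l+1)\sigma/\gamma$, then
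$x_{k+1}\le(l+1)\sigma/\gamma$. By induction, $x_k\le l\sigma/\gamma$ whenever $k\le lq$.
Since $B=R^2/2$, we get
\[
\cG(\bar x_K)=R-\bar x_K\ge\frac R2=\frac BR=\frac{\gamma qB}{2\sigma K}.
\]
Under \eqref{eq:oldstep} we have $4\alpha(q+2)L<1/\sigma$, so the constant in
\eqref{eq:oldrate} is less than $3/(2\sigma)$.
\end{proof}

\begin{remark}
Because $x_0=0$, the example is unaffected if the iterates of negative index are dropped
from the averages. For the parameters of \cite[Corollary 1]{AHJ}, where $q=n$, $\gamma$ is
fixed and $1/\sigma\ge6\sqrt nL$, it has gap at least $3\gamma n^{3/2}LB/K$. Under
\eqref{eq:step}, the constant in \eqref{eq:rate} is at most $(2+\gamma q)/\sigma$, so
Theorem~\ref{thm:main} is sharp within a factor of $6$ when $\gamma q\ge1$.
\end{remark}

\begin{remark}
We do not treat the non-monotone result \cite[Theorem 2]{AHJ}, but it is affected too. Take
$m=1$, $q=n$ and $\alpha=1/n$, with $\sigma$ and $\gamma$ fixed. The iterates $x_1,\dots,x_n$
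above are interior points with residual $1$. That theorem bounds the sum of the first $n-1$
squared residuals independently of $n$.
\end{remark}

\subsection{The step-size rule}
The proof of \cite[Theorem 1]{AHJ} uses $\E\delta_k=0$ to discard the inner product of
$\delta_k$ with points that depend on the same samples. The next example shows that this
correlation can hold the gap constant for arbitrarily long. As in the worst-case
constructions of \cite{DTAB}, we prescribe the iterates and then interpolate $\psi$. One block
of variables serves as a clock, a device also used in \cite{VSSK} to make mirror descent
unstable.

\begin{proposition}\label{prop:two}
There is an integer $q$ with the following property, where $n=q$, $S=L=1$ and
$\sigma=\frac1{7q}$. For every $N$ there are $\beta,\gamma\in(0,1)$ satisfying
\eqref{eq:oldstep}, an integer $K$, and an instance satisfying Assumptions~\ref{as:lip}
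and~\ref{as:mono}, such that $\E[\cG(\bar x_K)]>NB/K$. Hence \eqref{eq:oldstep} does not imply
\eqref{eq:rate} with $p=1$, even up to a constant factor.
\end{proposition}
\begin{proof}
It suffices to take $\beta=\gamma=0$ and to construct, for every $K$, an instance with
$\cG(\bar x_K)=1$ and with $B$ bounded independently of $K$. Indeed, $X$ will be compact and
$\psi,h$ smooth, so $\cG(\bar x_K)$ depends continuously on $(\beta,\gamma)$. Moreover, for
$q>10$, rule \eqref{eq:oldstep} holds when $\gamma$ and $\beta/\gamma$ are small.

\medskip\noindent\emph{Step 1: the trajectories.}
Let $f_0=0$ and $f_j=56\sin^2\frac{\pi(j-1)}{q-1}$ for $1\le j\le q$, so that $f_1=f_q=0$. Fix an
even $q>10$ so large that
\begin{equation}\label{eq:f}
f_2<\sigma,\qquad 2+\sum_{j=0}^{q-1}(f_{j+1}-f_j)^2-\sigma\sum_{j=1}^qf_j\le-\frac32 .
\end{equation}
This is possible because $f_2=\cO(q^{-2})$, the first sum is $\cO(1/q)$, and
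$\sigma\sum_jf_j=4(q-1)/q$. From now on, implied constants depend only on $q$. Let $\omega>0$ be
small in terms of $q$, and put $\rho=\omega^{-3/4}$ and $w_k=\rho e^{\mathrm i\omega k}$ for
$k\ge0$, with $w_{-1}=w_0$.

We work in a Euclidean space with four blocks $(w,y,z,t)$. Here $w\in\mathbb C=\mathbb R^2$, and
$y,z\in\mathbb R^{K+1}$ with standard basis $\mathbf u_0,\dots,\mathbf u_K$. For $k=lq+j\le K$ with
$l\ge0$ and $0\le j<q$, the \emph{vertices of time $k$} have
\[
(w,y,z)=\big(w_k,\ \mathbf 1_{j>0}\,\mathbf u_l,\ -sf_j\mathbf u_l\big),\qquad s=\pm1 .
\]
For $j\le1$ this is a single vertex, which carries both signs. Add a vertex $o$ with $(w,y,z)=0$.
The $t$-block of each vertex is $\omega$ times a basis vector of its own, so the vertices are
linearly independent.

Let $X$ be their convex hull, $x_0$ the vertex of time $0$, and $\cC=\{o\}$. Let $h$ be linear,
with $h(o)=0$ and $h=1$ at all other vertices. Set
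\[
F_\nu(w,y,z,t)=(-\mathrm iw,\ 0,\ (-1)^\nu y,\ 0),\qquad\nu=1,\dots,n .
\]
Each $F_\nu$ is $1$-Lipschitz, and their mean $F$ is skew-symmetric with $F(o)=0$. Hence $o$ solves
\eqref{eq:vi} and $\cG=h$.

Draw an edge $b\to c$ when $b$ and $c$ have times $k=lq+j$ and $k+1$ and share a sign $s$. Attach
to it the vector
\[
g_{bc}=\big(-\mathrm i(2w_k-w_{k-1}),\ 0,\ \eta_js\,\mathbf u_l,\ 0\big),\qquad
\eta_0=0,\quad\eta_1=2,\quad\eta_j=1\ \ (j\ge2).
\]
Suppose the iterates follow the edges, taking in epoch $l$ the sign $s=(-1)^\nu$ sampled at
iteration $lq+1$. Then $v_k+r_k=g_{bc}$, because iteration $lq+1$ is the only sampled iteration of
the epoch at which $x_k$ and $x_{k-1}$ differ in $y$. We will choose $\psi$ so that the iterates do
follow the edges in this way.

\medskip\noindent\emph{Step 2: the distances.}
For a vertex $a$, define the \emph{$a$-value} of a directed path as the squared distance from its
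endpoint to $a$, plus the sum over its edges $b\to c$ of the costs
\[
\|c-b\|^2+\sigma\big(h(c)-h(a)+\ip{g_{bc},c-a}\big).
\]
Let $d(a,b)$ be the largest $a$-value of a path starting at $b$. Paths of length zero are allowed,
so $d(a,b)\ge\|a-b\|^2$.

We claim that if $a$ has time $k$, then every path of length $m\ge1$ starting at time $k$ has
negative $a$-value. The terms in $h$ vanish. In the blocks $y,z$, each complete epoch other than
that of $a$ contributes at most $-\frac32$ by \eqref{eq:f}, while the remaining edges and the
endpoint contribute $\cO(1)$. The block $t$ contributes $\cO(m\omega^2)$. In the block $w$, the
$\ell$th edge costs $-\sigma\rho^2\sin\ell\omega+\cO(\sqrt\omega)$. This follows from
$\rho^2\omega^2=\sqrt\omega$ and $2w_\kappa-w_{\kappa-1}=w_{\kappa+1}+\cO(\rho\omega^2)$ for
$\kappa\ge1$; for the edge leaving $x_0$, use $\ip{-\mathrm iw_0,w_1-w_0}=-\rho^2\sin\omega$. For
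small $\omega$, the $a$-value is therefore at most $\cO(1)-m/q-P_m$, where
\[
P_m=\sigma\rho^2\sum_{\ell=1}^m\sin\ell\omega-|w_{k+m}-w_k|^2
=\rho^2\Big[\Big(\sigma\cot\frac\omega2-4\Big)\sin^2\frac{m\omega}2
+\sigma\sin\frac{m\omega}2\cos\frac{m\omega}2\Big].
\]
If $m\omega\le\pi$, then $P_m\ge\rho^2(\sigma\cot\frac\omega2-4)\sin^2\frac\omega2$, which tends to
infinity as $\omega\to0$. If $m\omega>\pi$, completing the square gives
$P_m\ge-\cO(\omega^{-1/2})$, while $m/q>\pi/(q\omega)$. The claim thus holds for a small $\omega$
independent of $K$.

For $a=o$, each edge costs at most $\cO(\sqrt\omega)$ in the block $w$, and $h$ adds
$\sigma=\frac1{7q}$ per edge. The same count then gives
\begin{equation}\label{eq:B}
d(o,x_0)\le\rho^2+\cO(1).
\end{equation}

The claim, together with the absence of edges at $o$, gives $d(a,a)=0$ for all $a$. We also have
$d(c,b)=\|c-b\|^2$ on every edge $b\to c$. To see this, note that a path through $c$ has first cost
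$\|c-b\|^2$, and the rest has $c$-value at most $0$. If $b$ has a second successor $c'$, a path
through $c'$ has first cost $\|c-b\|^2-4\sigma f_2$. By the claim, the rest has $c$-value at most
$\|c'-c\|^2=4f_2^2+2\omega^2$, which is below $4\sigma f_2$ for small $\omega$.

Prepending the edge $b\to c$ to a best path from $c$ now yields, for every vertex $a$,
\begin{equation}\label{eq:bellman}
d(a,b)-d(a,c)-d(c,b)\ge\sigma\big(h(c)-h(a)+\ip{g_{bc},c-a}\big).
\end{equation}

\medskip\noindent\emph{Step 3: the function $\psi$.}
For each vertex $b$, choose a linear function $\varphi_b$ with
$\varphi_b(a)=\frac12\|a-b\|^2-d(a,b)$ at all vertices $a$. Since $\varphi_a(a)=0>\varphi_b(a)$ for
$b\ne a$, the convex function $\max_b\varphi_b$ equals $\varphi_a$ near $a$. Let $\varphi$ be its
convolution with a smooth symmetric density of small support, so that $\varphi$ also equals
$\varphi_a$ near each $a$. Then $\psi=\frac12\|\cdot\|^2+\varphi$ is smooth and $1$-strongly convex,
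and on the vertices
\[
D(a,b)=\tfrac12\|a-b\|^2-\varphi_b(a)=d(a,b).
\]
Inequality \eqref{eq:bellman} becomes
$\ip{\nabla\psi(c)-\nabla\psi(b)+\sigma(g_{bc}+\nabla h),\,a-c}\ge0$ for all vertices $a$. This says
that $c$ is the proximal step from $b$ with direction $g_{bc}$. By induction the iterates follow the
edges, so $\cG(\bar x_K)=h(\bar x_K)=1$. By \eqref{eq:B}, $B=d(o,x_0)$ is bounded independently of
$K$.
\end{proof}

\section{Conclusions}
The main theorem of \cite{AHJ} needs two corrections. Once they are made, it follows from the summed
proximal inequality and one martingale bound, and VR-FoRMAB with $\alpha=\gamma=1/n$ has the optimal
complexity $\cO(n+\sqrt nL/\epsilon)$ in any norm. The corrected bound is sharp up to a constant when
$\gamma q\ge1$. The step-size rule must be strengthened, but we do not claim that our added term is
the smallest possible.

\begin{thebibliography}{99}\small
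\bibitem{AM} A.~Alacaoglu and Y.~Malitsky. Stochastic variance reduction for variational inequality
methods. In \emph{Conference on Learning Theory}, PMLR 178:778--816, 2022. Numbering as in
arXiv:2102.08352.
\bibitem{AHJ} Z.~Alizadeh, E.~Yazdandoost Hamedani, and A.~Jalilzadeh. Variance-reduction for
variational inequality problems with Bregman distance function. arXiv:2405.10735, 2024.
\bibitem{CJST} Y.~Carmon, Y.~Jin, A.~Sidford, and K.~Tian. Variance reduction for matrix games. In
\emph{Advances in Neural Information Processing Systems} 32, 2019.
\bibitem{DTAB} R.-A.~Dragomir, A.~Taylor, A.~d'Aspremont, and J.~Bolte. Optimal complexity and
certification of Bregman first-order methods. arXiv:1911.08510, 2019.
\bibitem{SPIDER} C.~Fang, C.~J.~Li, Z.~Lin, and T.~Zhang. SPIDER: Near-optimal non-convex optimization
via stochastic path-integrated differential estimator. In \emph{Advances in Neural Information
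Processing Systems} 31, 2018.
\bibitem{HXZ} Y.~Han, G.~Xie, and Z.~Zhang. Lower complexity bounds of finite-sum optimization
problems: The results and construction. \emph{Journal of Machine Learning Research}, 25(2):1--86, 2024.
\bibitem{MT} Y.~Malitsky and M.~K.~Tam. A forward-backward splitting method for monotone inclusions
without cocoercivity. \emph{SIAM Journal on Optimization}, 30(2):1451--1472, 2020.
\bibitem{NJLS} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic approximation
approach to stochastic programming. \emph{SIAM Journal on Optimization}, 19(4):1574--1609, 2009.
\bibitem{Nes} Y.~Nesterov. Primal-dual subgradient methods for convex problems. \emph{Mathematical
Programming}, 120(1):221--259, 2009.
\bibitem{SARAH} L.~M.~Nguyen, J.~Liu, K.~Scheinberg, and M.~Tak\'a\v{c}. SARAH: A novel method for
machine learning problems using stochastic recursive gradient. In \emph{International Conference on
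Machine Learning}, PMLR 70:2613--2621, 2017.
\bibitem{Pich} A.~Pichugin, M.~Pechin, A.~Beznosikov, V.~Novitskii, and A.~Gasnikov. Method with
batching for stochastic finite-sum variational inequalities in non-Euclidean setting.
arXiv:2408.06728, 2024.
\bibitem{TN} Q.~Tran-Dinh and N.~Nguyen-Trung. Unbiased and biased variance-reduced
forward-reflected-backward splitting methods for stochastic composite inclusions. arXiv:2603.15576, 2026.
\bibitem{VSSK} S.~Vansover-Hager, M.~Schliserman, O.~Schlisselberg, and T.~Koren. Mirror descent beyond
Euclidean stability: An exponential separation in initialization sensitivity. arXiv:2606.11431, 2026.
\bibitem{HJ} E.~Yazdandoost Hamedani and A.~Jalilzadeh. A stochastic variance-reduced accelerated
primal-dual method for finite-sum saddle-point problems. \emph{Computational Optimization and
Applications}, 85, 2023.
\bibitem{Zhou} Q.~Zhou. Optimal oracle complexity for finite-sum monotone inclusions.
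arXiv:2610.05038, 2026.
\end{thebibliography}

\end{document}
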